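\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[a4paper,total={7in,9in}]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ev}{\mathbf e}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Speed Restart without Convexity for a Dynamical System with Hessian-Driven Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We analyze the speed restart of the system $\ddot x+\alpha\dot x+\beta\nabla^2f(x)\dot x+\gamma\nabla f(x)=0$ when $f$ is smooth and satisfies the Polyak-\L{}ojasiewicz inequality, but need not be convex. If $\nabla^2f\succeq-\rho I$, the function values converge linearly whenever $\beta\rho\le\alpha+\sqrt{\gamma\rho}$. This condition is sharp up to a universal factor in front of the square root: beyond it, a restarted trajectory can be periodic. The rate is explicit, and gives the worst-case time needed to halve the optimality gap up to a universal factor. One additional restart test, which is never triggered under the condition above, yields the same rate for all values of the coefficients.

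\medskip
\noindent\textbf{Keywords:} Nonconvex optimization; inertial methods; speed restart; Polyak-\L{}ojasiewicz inequality.

\medskip
\noindent\textbf{MSC2020:} 37N40 $\cdot$ 90C26 $\cdot$ 65K10 (primary). 34A38 (secondary).
\end{abstract}

\section{Introduction}

Many inertial algorithms for minimizing a smooth function $f$ are best understood through a differential equation. Polyak \cite{Pol} derived his method from the {\it Heavy Ball with Friction}
\begin{equation}\tag{HBF}
\ddot x(t)+\alpha\dot x(t)+\nabla f(x(t))=0,
\end{equation}
and Su, Boyd and Cand\`es \cite{SBC} obtained a model for Nesterov's method \cite{Nes} by letting the friction vanish like $1/t$. Alvarez, Attouch, Bolte and Redont \cite{AABR} added a {\it Hessian-driven damping}, which attenuates the oscillations in the directions of high curvature. We consider their system in the {\it Weighted Inertial Newton-like} form used by Guo, Maul\'en and Peypouquet \cite{GMP}:
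\begin{equation}\tag{WIN}\label{WIN}
\ddot x(t)+\alpha\dot x(t)+\beta\nabla^2f(x(t))\dot x(t)+\gamma\nabla f(x(t))=0.
\end{equation}
In the absence of restarts, convexity is not needed for linear convergence. The Polyak-\L{}ojasiewicz inequality is enough, as shown in \cite{AGV} for $\beta=0$ and in \cite{AMT} for $\beta>0$. We ask whether this remains true when the system is restarted.

\subsubsection*{A nonconvex case study}

The function $f(x)=\sum_{i=1}^n(x_i^2+3\sin^2x_i)$ satisfies the Polyak-\L{}ojasiewicz inequality \cite{KNS}, and the eigenvalues of its Hessian range over $[-4,8]$. Take $\alpha=3$, $\beta=6$ and $\gamma\approx909$, as in one of the experiments of \cite{GMP}. The damping operator $\alpha I+\beta\nabla^2f$ then has eigenvalues as low as $-21$, so it can inject energy. An increase of the speed no longer certifies a decrease of $f$, and this implication is the starting point of the usual analysis of the speed restart. Our main theorem shows that the restarted trajectories converge linearly for this function and these coefficients. It also turns out that, with the same $\alpha$, $\beta$ and curvature bounds, convergence can fail for other functions if $\gamma$ is small.

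\subsubsection*{Restarting rules}

A restart sets the velocity to zero and keeps the position. O'Donoghue and Cand\`es \cite{OC} proposed to restart when the objective function begins to increase. The {\it speed restart} of \cite{SBC} acts as soon as $\|\dot x\|$ stops increasing. For vanishing friction, its linear convergence was proved in \cite{SBC} for strongly convex functions, and in \cite{MP}, with Hessian-driven damping, for convex functions with quadratic growth. Rules that lie between these two criteria are studied in \cite{MGP}, under strong convexity.

The closest result to ours is \cite[Theorem 2.2]{GMP}. It states that the speed restart of \eqref{WIN} gives $f(x(t))-\min f=O(e^{-Kt})$ if $\alpha>0$ and $f$ is {\it convex}, has a Lipschitz gradient, and satisfies the Polyak-\L{}ojasiewicz inequality with constant $\mu$. Its proof combines a contraction factor $1-O(\mu)$ per cycle with a bound of order $1/\mu$ on the length of a cycle, so the resulting $K$ is of order $\mu^2$ as $\mu\to0$.

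For $\beta=0$, velocity resets have also been studied as hybrid systems \cite{TPL,LT}. The stability results in these works allow some nonconvex functions. Their continuous-time rates require an a priori bound on the time between resets, or a quadratic objective. A related rule for the frictionless flow is analyzed in \cite{SCF}, under strong convexity.

\subsubsection*{Our contribution}

Suppose that $\nabla f$ is $L$-Lipschitz and $\nabla^2f\succeq-\rho I$. We replace the convexity assumption in \cite[Theorem 2.2]{GMP} by
\begin{equation}\tag{A}\label{A}
\beta\rho\le\alpha+\sqrt{\gamma\rho}.
\end{equation}
Convex functions satisfy \eqref{A} for all coefficients, with $\rho=0$. Since $\rho=L$ is always admissible, \eqref{A} puts no restriction on $f$ when $\beta L\le\alpha+\sqrt{\gamma L}$. This covers the heavy ball, and also the high-resolution model of Nesterov's method \cite{SDJS}, in which $\beta\le1/\sqrt L$ and $\gamma\ge1$.

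The exponent we obtain is explicit and linear in $\mu$, the prefactor is $2$, and $\alpha=0$ is allowed. We show that \eqref{A} and the rate are both sharp up to universal constants, in the sense of Theorems \ref{T:cycle} and \ref{T:rate}. We also give a guarded restart rule that coincides with the speed restart under \eqref{A} and has the same rate without it.

Section \ref{S:scheme} defines the schemes, states the results, and deduces the main theorem from estimates on a single cycle. These estimates are proved in Section \ref{S:cycle}. Section \ref{S:examples} contains the examples that establish sharpness.

\section{The Speed Restart Scheme and the Main Results}\label{S:scheme}

Our standing assumptions are as follows. The space $\mathcal H$ is a real Hilbert space, and $f:\mathcal H\to\R$ is of class $\mathcal C^2$ and attains its minimum $f^*$. Its gradient is $L$-Lipschitz and, for some $\mu>0$,
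\begin{equation}\label{PL}
2\mu(f(z)-f^*)\le\|\nabla f(z)\|^2\qquad\hbox{for all }z\in\mathcal H.
\end{equation}
We let $\rho\ge0$ be any number such that $\nabla^2f\succeq-\rho I$. Recall that $\|\nabla f\|^2\le2L(f-f^*)$, so $\mu\le L$ unless $f$ is constant. The coefficients satisfy $\alpha,\beta\ge0$, $\gamma>0$ and
\[
\delta:=\alpha+\beta L>0.
\]

In the variables $(x,\dot x+\beta\nabla f(x))$, equation \eqref{WIN} is a first-order system with a Lipschitz vector field. Hence it has a unique solution $x_z\in\mathcal C^2([0,\infty);\mathcal H)$ with $x_z(0)=z$ and $\dot x_z(0)=0$. For $z\notin\argmin(f)$, the {\it speed restart time} is
\[
T(z)=\inf\Big\{t>0:\frac d{dt}\|\dot x_z(t)\|^2\le0\Big\}.
\]
The {\it guarded restart time} is $\widehat T(z)=\min\{T(z),R(z)\}$, where
\[
R(z)=\inf\Big\{t>0:\|\dot x_z(t)\|^2\ge9\gamma\big(f(z)-f(x_z(t))\big)\Big\}.
\]
The extra test does not use $\mu$, $L$, $\rho$ or $f^*$.

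The {\it restarted trajectory} $\bm x_z$ is defined as in \cite{GMP}. Starting from $z_0=z$ and $S_0=0$, we set
\[
S_{i+1}=S_i+T(z_i),\qquad \bm x_z(t)=x_{z_i}(t-S_i)\ \hbox{ for }S_i\le t\le S_{i+1},\qquad z_{i+1}=\bm x_z(S_{i+1}).
\]
If $z_i$ is a minimizer, or if $T(z_i)=\infty$, we follow $x_{z_i}$ forever. The {\it guarded trajectory} $\widehat{\bm x}_z$ is defined in the same way, with $\widehat T$ in place of $T$.

Set
\begin{equation}\label{K}
K=\frac{\gamma\mu\delta}{2\gamma L+20\delta^2}.
\end{equation}
In Section \ref{S:cycle} we prove the following facts for every $z\notin\argmin(f)$, without assuming \eqref{A}. Proposition \ref{P:times} gives positive constants $\tau_*,\tau^*$, independent of $z$, such that
\begin{equation}\label{E:times}
\widehat T(z)\ge\tau_*,\qquad\hbox{and}\qquad\widehat T(z)\le\tau^*\ \hbox{ if }\alpha>0.
\end{equation}
Proposition \ref{P:inside} gives
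\begin{equation}\label{E:inside}
f(x_z(t))-f^*\le e^{1/2-Kt}(f(z)-f^*)\qquad\hbox{for }0\le t\le\widehat T(z).
\end{equation}
Proposition \ref{P:contract} gives a function $V:\mathcal H\to\R$ such that
\begin{equation}\label{E:contract}
\tfrac9{10}(f-f^*)\le V\le f-f^*,\qquad\hbox{and}\qquad V\big(x_z(\widehat T(z))\big)\le e^{-K\widehat T(z)}V(z)\ \hbox{ if }\widehat T(z)<\infty.
\end{equation}
Condition \eqref{A} enters only through Corollary \ref{C:same}, which says that it implies $\widehat T=T$.

\begin{theorem}\label{T:main}
Let the standing assumptions hold, and let $K$ be given by \eqref{K}. If $\beta\rho\le\alpha+\sqrt{\gamma\rho}$, then, for all $z\in\mathcal H$ and $t\ge0$,
\[
f(\bm x_z(t))-f^*\le2e^{-Kt}(f(z)-f^*)\le Le^{-Kt}\dist(z,\argmin(f))^2.
\]
If also $\alpha>0$, then $\|\bm x_z(t)-x_\infty\|=O(e^{-Kt/2})$ for some $x_\infty\in\argmin(f)$.

The guarded trajectory $\widehat{\bm x}_z$ satisfies the same conclusions with no condition on $\rho$.
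\end{theorem}

\begin{proof}
By Corollary \ref{C:same}, it suffices to treat $\widehat{\bm x}_z$. By \eqref{E:times}, the restarts do not accumulate, so this trajectory is defined on $[0,\infty)$. Iterating \eqref{E:contract}, we get $f(z_i)-f^*\le\frac{10}9e^{-KS_i}(f(z)-f^*)$. For $S_i\le t<S_{i+1}$, inequality \eqref{E:inside} then gives
\[
f(\widehat{\bm x}_z(t))-f^*\le\tfrac{10}9e^{1/2}e^{-Kt}(f(z)-f^*),
\]
and $\frac{10}9e^{1/2}<2$. The second inequality is $f(z)-f^*\le\frac L2\dist(z,\argmin(f))^2$.

If $\alpha>0$, the definition of $R$ bounds the squared speed at $t\in(S_i,S_{i+1})$ by
\[
9\gamma(f(z_i)-f^*)\le10\gamma e^{-K(t-\tau^*)}(f(z)-f^*).
\]
Integrating the speed over $[t,\infty)$ proves the convergence of the trajectory.
\end{proof}

The next result shows that a condition like \eqref{A} is necessary for the unguarded scheme, even for well-conditioned functions in the plane.

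\begin{theorem}\label{T:cycle}
There is a universal constant $C_0$ with the following property. If $\rho>0$ and $\beta\rho\ge\alpha+C_0\sqrt{\gamma\rho}$, there is $f\in\mathcal C^\infty(\R^2)$, satisfying the standing assumptions with $L=\rho$ and $\mu=\rho/4$, such that
\[
0\notin\argmin(f),\qquad T(0)<\infty,\qquad x_0(T(0))=0.
\]
In particular, $\bm x_0$ is periodic and $f(\bm x_0(t))$ does not converge to $f^*$.
\end{theorem}

According to Theorem \ref{T:main}, the gap is halved by time $\ln(4)/K$. This is the correct order in all the parameters.

\begin{theorem}\label{T:rate}
There is a universal constant $C_1$ with the following property. For all admissible $\alpha,\beta,\gamma$ and all $L\ge C_1\mu>0$, there are a function $f$ on $\R$ or $\R^4$, satisfying the standing assumptions and \eqref{A}, and a point $z\notin\argmin(f)$, such that
\[
f(\bm x_z(t))-f^*\ge\tfrac12(f(z)-f^*)\qquad\hbox{for }0\le t\le\frac1{C_1K}.
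\]
\end{theorem}

Thus, if $2e^{-Kt}$ can be replaced by $C'e^{-K't}$ in Theorem \ref{T:main}, then $K'\le C_1\ln(2C')K$. We do not determine the best $C_0$. When $\delta^2$ is small compared with $\gamma L$, the function in Theorem \ref{T:rate} is nonconvex, and we do not claim that $K$ is optimal within the convex class.

\section{Behavior of the system during one cycle}\label{S:cycle}

Replacing $(f,\beta,\gamma)$ by $(\gamma f,\beta/\gamma,1)$ changes neither the trajectories, nor $\delta$, $K$ and \eqref{A}. We therefore assume that $\gamma=1$ in the rest of the paper. We may also rescale time: for $k>0$, replacing $x(t)$ by $x(t/k)$ and $f$ by $f/k^2$ preserves the form of \eqref{WIN}, with
\begin{equation}\label{E:scaling}
(\alpha,\beta,\mu,L,\rho)\ \longmapsto\ (\alpha/k,\ k\beta,\ \mu/k^2,\ L/k^2,\ \rho/k^2).
\end{equation}
In this section we fix $z\notin\argmin(f)$ and write
\[
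x=x_z,\qquad v=\dot x,\qquad g=\nabla f(x),\qquad F=f(x)-f^*,\qquad\Delta=F(0)-F.
\]

\subsection{Preliminary estimates}

Taking the inner product of \eqref{WIN} with $v$, we obtain
\begin{equation}\label{E:energy}
\frac12\frac d{dt}\|v\|^2+\dot F=-P,\qquad\hbox{where}\quad P=\alpha\|v\|^2+\beta\inner{\nabla^2f(x)v}v.
\end{equation}
Note that $|P|\le\delta\|v\|^2$. Although $P$ may be negative, the following lemma shows that, under \eqref{A}, the kinetic energy is controlled by the decrease of $f$. Its proof averages convexity inequalities over the past of the trajectory. This idea comes from the multipliers of Zames and Falb \cite{ZF}; see \cite{LRP} for their use in optimization.

\begin{lemma}\label{L:key}
If \eqref{A} holds, then $\|v(t)\|^2\le8\Delta(t)$ for every $t\ge0$.
\end{lemma}

\begin{proof}
If $\beta\rho\le\alpha$, then $P\ge0$, and \eqref{E:energy} gives $\|v\|^2\le2\Delta$. Otherwise $\beta,\rho>0$, and we may increase $\rho$ until \eqref{A} is an equality. The claim is invariant under \eqref{E:scaling}, so we can assume that $\rho=1$ and $\beta=\alpha+1$.

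The function $\psi=f+\frac12\|\cdot\|^2$ is then convex. With $\xi=\nabla\psi(x)=g+x$, equation \eqref{WIN} reads
\begin{equation}\label{E:rewrite}
\dot v+\alpha\dot\xi+\dot g+g=0.
\end{equation}
For $t>0$, put
\[
m(t)=e^t-1,\qquad p(t)=\frac{e^t}{m(t)}>1,\qquad\zeta(t)=\frac1{m(t)}\int_0^t(e^r+1)v(r)\,dr.
\]
We multiply \eqref{E:rewrite} by the exponential and integrate, using
\begin{align*}
\int_0^te^r\dot v\,dr&=e^tv(t)-\int_0^te^rv\,dr,\\
\int_0^te^r\dot\xi\,dr&=\xi(t)-\xi(0)+\int_0^te^r(\xi(t)-\xi(r))\,dr,\\
\int_0^te^r(\dot g+g)\,dr&=m(t)g(t)+\xi(t)-\xi(0)-\int_0^tv\,dr.
\end{align*}
After division by $m(t)$, this gives
\begin{equation}\label{E:memory}
-g(t)=p(t)v(t)-\zeta(t)+\frac{1+\alpha}{m(t)}(\xi(t)-\xi(0))+\frac\alpha{m(t)}\int_0^te^r(\xi(t)-\xi(r))\,dr.
\end{equation}
For $r\ge0$, the function $D_r(u)=\psi(x(u))-\psi(x(r))-\inner{\xi(r)}{x(u)-x(r)}$ is nonnegative, vanishes at $u=r$, and has derivative $\inner{\xi(u)-\xi(r)}{v(u)}$. Hence, for $t>r$,
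\begin{equation}\label{E:bregman}
\int_r^t\frac{\inner{\xi(u)-\xi(r)}{v(u)}}{m(u)}\,du=\frac{D_r(t)}{m(t)}+\int_r^t\frac{e^uD_r(u)}{m(u)^2}\,du\ge0.
\end{equation}
There is no singularity at the origin, because $v(u)=O(u)$ and $D_0(u)=O(u^4)$. Take the inner product of \eqref{E:memory} with $v$ and integrate. By Fubini's theorem and \eqref{E:bregman}, the last two terms have nonnegative contributions. Therefore
\[
\Delta(t)\ge Q(t):=\int_0^t\big(p\|v\|^2-\inner\zeta v\big)\,du.
\]
Now $\dot\zeta=(2p-1)v-p\zeta$ and $\zeta(0^+)=0$, so
\[
\dot Q=\frac12\frac d{dt}\|\zeta\|^2+p\|v-\zeta\|^2,\qquad\hbox{whence}\qquad Q\ge\frac12\|\zeta\|^2.
\]
It follows that $\Delta\ge0$ and that
\[
\dot Q+Q\ge\|v\|^2-\inner\zeta v+\tfrac12\|\zeta\|^2\ge\tfrac12\|v\|^2.
\]
Finally, let $E=\frac12\|v\|^2-\Delta$. By \eqref{E:energy}, $\dot E=-P\le(\beta-\alpha)\|v\|^2=\|v\|^2$. Thus
\[
\dot E+E\le\tfrac32\|v\|^2\le3(\dot Q+Q).
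\]
Since $E(0)=Q(0)=0$, we conclude that $E\le3Q\le3\Delta$, which is the claim.
\end{proof}

From here on, \eqref{A} is not assumed unless stated. Define
\[
\Theta=\frac L\delta+10\delta,\qquad a=\alpha+\frac L\delta,\qquad b=a+\beta\mu,\qquad U=aF+\frac\beta2\|g\|^2,\qquad G=\dot F+U.
\]
Then $K=\mu/(2\Theta)$. From $2\mu F\le\|g\|^2\le2LF$ and $b\ge L/\delta+\mu\delta/L$, we get
\begin{equation}\label{E:U}
bF\le U\le\Theta F,\qquad U\le\frac b{2\mu}\|g\|^2,\qquad2\sqrt\mu\le b\le\Theta.
\end{equation}
The next lemma comes from differentiating $F$ twice, as is done for the frictionless flow in \cite[Lemma 3.6]{SCF}.

\begin{lemma}\label{L:G}
For $0\le t<T(z)$, we have $\dot G(t)\le-\|g(t)\|^2$.
\end{lemma}

\begin{proof}
By \eqref{WIN},
\[
\ddot F=\inner{\nabla^2f(x)v}v-\alpha\dot F-\frac\beta2\frac d{dt}\|g\|^2-\|g\|^2.
\]
Moreover, $LP-\delta\inner{\nabla^2f(x)v}v=\alpha\big(L\|v\|^2-\inner{\nabla^2f(x)v}v\big)\ge0$. Before time $T(z)$, identity \eqref{E:energy} gives $P\le-\dot F$. Hence $\inner{\nabla^2f(x)v}v\le-\frac L\delta\dot F$, and the result follows.
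\end{proof}

\subsection{Estimates for the restarting times}

\begin{proposition}\label{P:times}
We have
\[
\widehat T(z)\ge\tau_*:=\frac1{5(\delta+\sqrt L)},\qquad\hbox{and}\qquad T(z)\le\tau^*:=\tau_*+\frac{1+\alpha\beta+\mu\beta^2}{\alpha\mu\tau_*^2}\quad\hbox{if }\alpha>0.
\]
\end{proposition}

\begin{proof}
Let $g_0=g(0)$ and $N=\max_{[0,\tau_*]}\|\dot v\|$. For $0<t\le\tau_*$, we have $\|v\|\le Nt$ and $\|g-g_0\|\le LNt^2/2$, so
\[
\|\dot v+g_0\|\le\delta Nt+\tfrac12LNt^2\le N/5.
\]
Hence $N\le\frac54\|g_0\|$, and the vectors $\dot v$, $v/t$ and $-g$ are all within distance $\frac14\|g_0\|$ of $-g_0$. The inner product of any two of them is thus at least $\frac7{16}\|g_0\|^2$. On $(0,\tau_*]$, this gives $\inner v{\dot v}>0$ and
\[
9\Delta\ge\tfrac{63}{32}t^2\|g_0\|^2>\tfrac{25}{16}t^2\|g_0\|^2\ge\|v\|^2,
\]
which proves the lower bound.

For the upper bound we use the energy identity of \cite{AABR}, which is checked by differentiation:
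\[
\frac d{dt}\Big[(1+\alpha\beta)F+\frac12\|v+\beta g\|^2\Big]=-\alpha\|v\|^2-\beta\|g\|^2.
\]
Since $\|v\|\ge\frac34\tau_*\|g_0\|$ on $[\tau_*,T(z))$, integration and \eqref{PL} yield
\[
\frac9{16}\alpha\tau_*^2(T(z)-\tau_*)\le\frac{1+\alpha\beta}{2\mu}+\frac{\beta^2}2.\qedhere
\]
\end{proof}

\begin{corollary}\label{C:same}
If \eqref{A} holds, then $\widehat T(z)=T(z)$.
\end{corollary}

\begin{proof}
On $(0,T(z))$, Lemma \ref{L:key} gives $0<\|v\|^2\le8\Delta<9\Delta$. Hence $R(z)\ge T(z)$.
\end{proof}

\subsection{Decrease of the function values}

Write $\tau=\widehat T(z)$. By the definition of $R(z)$,
\begin{equation}\label{E:below}
\|v(t)\|^2\le9\Delta(t),\qquad\hbox{and so}\qquad F(t)\le F(0),\qquad\hbox{for }0\le t\le\tau.
\end{equation}
We first show that $F$ decays exponentially inside a long cycle. This is why $\tau^*$ plays no role in the value of $K$.

\begin{proposition}\label{P:inside}
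If $\frac1{2K}\le t\le\tau$, then $F(t)\le2e^{-2Kt}F(0)$. Moreover, \eqref{E:inside} holds.
\end{proposition}

\begin{proof}
Let $\lambda=\mu/b$ and $J=G-\lambda F$. By Lemma \ref{L:G} and \eqref{E:U},
\[
\dot J+\lambda J=\dot G+\lambda U-\lambda^2F\le0
\]
up to time $\tau$. Since $J(0)\le U(0)\le\Theta F(0)$, we obtain
\[
\dot F+(b-\lambda)F\le J\le\Theta F(0)e^{-\lambda t}.
\]
Let $r=\Theta/b\ge1$. As $b-2\lambda\ge b/2$, the function $2rF(0)e^{-\lambda t}$ is a supersolution of this differential inequality, and it exceeds $F$ at $t=0$. Since $\lambda=2Kr$, it follows that
\[
F(t)\le2re^{-2Krt}F(0).
\]
If $2Kt\ge1$, the right-hand side is nonincreasing in $r\ge1$, which proves the first claim. Inequality \eqref{E:inside} follows from that claim when $Kt\ge\frac12$, because $2\le e$. It follows from \eqref{E:below} when $Kt\le\frac12$.
\end{proof}

\begin{proposition}\label{P:contract}
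The function
\[
V=\frac1\Theta\Big[(a+9\delta)(f-f^*)+\frac\beta2\|\nabla f\|^2\Big]
\]
satisfies \eqref{E:contract}.
\end{proposition}

\begin{proof}
The bounds on $V$ hold because $a+9\delta\ge\frac9{10}\Theta$ and $a+9\delta+\beta L=\Theta$. Suppose that $\tau<\infty$, and let $z^+=x(\tau)$. If $K\tau\ge1$, Proposition \ref{P:inside} gives
\[
V(z^+)\le\tfrac{20}9e^{-2K\tau}V(z)\le e^{-K\tau}V(z).
\]

Assume now that $K\tau\le1$. We claim that $-\dot F(\tau)\le\delta\|v(\tau)\|^2$. If $\tau=T(z)$, then $-\dot F(\tau)=P(\tau)$ by \eqref{E:energy}. If $\tau=R(z)$, the derivative of $\|v\|^2-9\Delta$ at $\tau$ is nonnegative, which by \eqref{E:energy} means that $-7\dot F(\tau)\le-2P(\tau)$. In both cases the claim follows from $|P|\le\delta\|v\|^2$. Together with Lemma \ref{L:G} and \eqref{E:below}, it gives
\begin{equation}\label{E:integral}
\int_0^\tau\|g\|^2\,dt\le U(0)-U(\tau)+9\delta\Delta(\tau)=\Theta\big(V(z)-V(z^+)\big).
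\end{equation}

Next we bound this integral from below. Fix $t\in[0,\tau]$. Since $G$ is nonincreasing, we have $\dot F+bF\le G\le G(t)$ on $[t,\tau]$. With $G_+=\max\{G,0\}$, this implies
\[
F(\tau)\le F(t)+\frac{G_+(t)}b.
\]
The set of points of $[0,\tau]$ where $G\ge0$ is an interval $[0,\sigma]$. By \eqref{E:below},
\[
\int_0^\tau G_+\,dt=F(\sigma)-F(0)+\int_0^\sigma U\,dt\le\int_0^\tau U\,dt.
\]
Integrating the bound for $F(\tau)$ with respect to $t$ and using \eqref{E:U}, we get
\[
\tau V(z^+)\le\tau F(\tau)\le\frac2b\int_0^\tau U\,dt\le\frac1\mu\int_0^\tau\|g\|^2\,dt.
\]
In view of \eqref{E:integral}, $(1+2K\tau)V(z^+)\le V(z)$. We conclude because $1+2y\ge e^y$ for $y\in[0,1]$.
\end{proof}

\section{Some Illustrations of Sharpness}\label{S:examples}

We keep $\gamma=1$, and write $\ev$ for the first vector of the canonical basis. The first example proves Theorem \ref{T:cycle}. The other two give Theorem \ref{T:rate}.

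\begin{example}[A periodic restarted trajectory]
We construct a compactly supported smooth function $\phi$ on $\R^2$ for which the solution of
\begin{equation}\label{E:model}
\ddot y+\nabla^2\phi(y)\dot y+\varepsilon_1\nabla\phi(y)-\varepsilon_2y=\ev,\qquad y(0)=\dot y(0)=0,
\end{equation}
is back at the origin at its speed restart time. We then rescale \eqref{E:model} into \eqref{WIN}. Observe that, if $\varepsilon=(\varepsilon_1,\varepsilon_2)=0$ and $\nabla\phi(0)=0$, then \eqref{E:model} is equivalent to
\begin{equation}\label{E:first}
\dot y=t\ev-\nabla\phi(y),\qquad y(0)=0.
\end{equation}

\medskip\noindent{\it Step 1: a loop for $\varepsilon=0$.}
Fix a smooth simple closed curve $\Gamma:\R/\mathbb Z\to\R^2$, with unit speed, such that $\Gamma(l)=l\ev$ near $l=0$ and $c:=-\int_0^1\inner\Gamma\ev\,dl>0$. For instance, take an oval with a flat bottom and a vertical axis of symmetry, and place the origin on the flat part, to the right of the axis. Note that $c\le\frac12$.

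Let $\ell_0$ and $\ell_1$ be the local solutions of $\dot\ell=t-\ell-\ell^2/2$ with $\ell_0(0)=0$ and $\ell_1(1)=0$. Then
\[
\dot\ell_0(0)=0,\quad\ddot\ell_0(0)=1,\qquad\dot\ell_1(1)=1,\quad\ddot\ell_1(1)=0,\quad\dddot\ell_1(1)=-1.
\]
Let $\mathcal S$ be the set of smooth functions $s:[0,1]\to[0,1]$ that equal $\dot\ell_0$ near $0$, equal $\dot\ell_1$ near $1$, and satisfy $\dot s>0$ on $[0,1)$. This set is convex, and each constant $\sigma\in(0,1)$ is a pointwise limit on $(0,1)$ of its elements. For $s\in\mathcal S$, define
\[
\Lambda=\int_0^1s,\qquad X(t)=\Lambda\,\Gamma\Big(\frac1\Lambda\int_0^ts\Big),\qquad I(s)=\int_0^1\inner{t\ev-\dot X}{\dot X}\,dt=-\int_0^1\big(\inner X\ev+s^2\big)\,dt.
\]
As $s\to\sigma$, we have $I(s)\to c\sigma-\sigma^2$, which takes both signs for $\sigma\in(0,1)$. By continuity along a segment in $\mathcal S$, we can fix $s$ with $I(s)=0$.

The formula $N(X(t))=t\ev-\dot X(t)$ defines a vector field along the closed curve $\Lambda\Gamma$. It is smooth away from the origin, since $s>0$ there. Near the origin, on both sides, it equals $N(l\ev)=(l+l^2/2)\ev$, so it is smooth there too. Its circulation is $I(s)=0$. In tubular coordinates, with $l$ the arc length and $r$ the signed distance to the curve, set
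\[
\phi_0=h(r)\Big(\int_0^lN_\parallel+rN_\perp(l)\Big).
\]
Here $N_\parallel$ and $N_\perp$ are the tangential and normal components of $N$, and $h$ is a smooth cutoff with small support, equal to $1$ near $0$. Then $\phi_0\in\mathcal C_c^\infty(\R^2)$, $\nabla\phi_0=N$ on the curve, and $\phi_0(y)=y_1^2/2+y_1^3/6$ near the origin. Thus $X$ solves \eqref{E:first} with $\phi=\phi_0$, it has speed $s$, and $X(1)=0$.

\medskip\noindent{\it Step 2: small $\varepsilon$.}
Perturb $\phi_0$ in a direction $\chi\in\mathcal C_c^\infty(\R^2\setminus\{0\})$. The first variation of the solution of \eqref{E:first} is given by
\[
\dot\eta=-\nabla^2\phi_0(X)\eta-\nabla\chi(X),\qquad\eta(0)=0.
\]
We claim that the vectors $\eta(1)$ span $\R^2$. Otherwise, some nonzero solution of $\dot p=\nabla^2\phi_0(X)p$ satisfies $\int_0^1\inner p{\nabla\chi(X)}\,dt=0$ for all such $\chi$. Taking $\chi$ to vanish on the curve, with arbitrary normal derivative, shows that $p=\kappa(t)\dot X$ on $(0,1)$. Then $\int_0^1\kappa\frac d{dt}\chi(X)\,dt=0$ for all $\chi$, so $\kappa$ is constant. This forces $p(0)=\kappa\dot X(0)=0$, a contradiction.

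We can therefore choose $\chi_1,\chi_2$ such that, for $\phi=\phi_0+\theta_1\chi_1+\theta_2\chi_2$ in \eqref{E:model}, the matrix $\partial_\theta y(1)$ is invertible at $\theta=\varepsilon=0$. Consider the three equations
\begin{equation}\label{E:closing}
y(T)=0,\qquad\inner{\dot y(T)}{\ddot y(T)}=0,
\end{equation}
in the unknowns $(\theta,T)$. For $\varepsilon=0$ they hold at $(0,1)$. Near that point, by \eqref{E:first}, the inner product equals $\Sigma(y(T),T)$, where
\[
\Sigma(y,T)=\big\langle T\ev-\nabla\phi_0(y),\ \ev-\nabla^2\phi_0(y)(T\ev-\nabla\phi_0(y))\big\rangle.
\]
This function does not depend on $\theta$, and $\Sigma(0,T)=T-T^2$. A vector in the kernel of the Jacobian of \eqref{E:closing} thus has zero $T$-component, and then zero $\theta$-component. By the implicit function theorem, \eqref{E:closing} has a solution for every small $\varepsilon$, which tends to $(0,1)$ as $\varepsilon\to0$.

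The function $\inner{\dot y(t)}{\ddot y(t)}/t$ is smooth in $(t,\theta,\varepsilon)$, including at $t=0$. For $\theta=\varepsilon=0$, it is positive on $[0,1)$ and has a simple zero at $1$. Hence $T$ is its first zero when $\varepsilon$ is small.

We have obtained universal constants $\varepsilon_0>0$ and $M_0\ge1$ such that, for $\varepsilon\in[0,\varepsilon_0]^2$, the desired $\phi$ exists and satisfies $\|\nabla^2\phi\|\le M_0$. Its support and the loop lie in the open ball $B(0,M_0)$.

\medskip\noindent{\it Step 3: the objective function.}
Suppose that $\beta\rho\ge\alpha+C_0\sqrt\rho$, and set
\[
\omega=\frac{\beta\rho-\alpha}{M_0},\qquad\varepsilon_1=\frac1{\beta\omega},\qquad\varepsilon_2=\frac\alpha{\beta\omega^2}.
\]
Since $\omega/\beta\le\rho$ and $\alpha/\beta\le\rho$, both $\varepsilon_j$ are at most $\rho/\omega^2\le M_0^2/C_0^2$. So Step 2 provides $\phi$ when $C_0$ is large. Fix a smooth nondecreasing function $k$, equal to $0$ on $[0,M_0]$ and to $1$ on some $[M_1,\infty)$, with $uk'(u)\le\frac13$. Define
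\[
f(y)=\frac\omega\beta\phi(y)-\frac\alpha{2\beta}\|y\|^2-\omega^2\inner\ev y+\Big(\frac\alpha\beta+\frac\rho2\Big)\int_0^{\|y\|}uk(u)\,du.
\]
The last term vanishes on $B(0,M_0)$, and substitution shows that $t\mapsto y(\omega t)$ solves \eqref{WIN} on $[0,T/\omega]$. Therefore $T(0)=T/\omega$ and $x_0(T(0))=0$.

On $B(0,M_0)$ we have $\|\nabla^2f\|\le(\omega M_0+\alpha)/\beta=\rho$. The Hessian of the integral has eigenvalues $k(u)$ and $k(u)+uk'(u)$, with $u=\|y\|$, and these lie in $[0,\frac43]$. Outside the ball, the eigenvalues of $\nabla^2f$ thus lie in $[-\frac\alpha\beta,\frac\alpha{3\beta}+\frac{2\rho}3]\subset[-\rho,\rho]$. Hence $\nabla f$ is $\rho$-Lipschitz.

Finally, up to an additive constant,
\[
f(y)=\frac\rho4\|y-y^*\|^2+q(y),\qquad y^*=\frac{2\omega^2}\rho\ev,\qquad\|y^*\|\ge\frac{2C_0^2}{M_0^2},
\]
where $q$ vanishes outside $B(0,M_1)$ and $\|\nabla^2q\|\le2\rho$. In particular, $\|\nabla q\|\le2\rho M_1$ and $|q|\le2\rho M_1^2$. For large $C_0$, the point $y^*$ is the unique minimizer. The quotient $\|\nabla f\|^2/(f-f^*)$ equals $\rho$ at the other points outside $B(0,M_1)$, and equals $\rho(1+o(1))$ uniformly on that ball as $C_0\to\infty$. So \eqref{PL} holds with $\mu=\rho/4$ for a universal $C_0$. This proves Theorem \ref{T:cycle}.
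\end{example}

\begin{example}[Restarts that come too early]\label{EG:early}
Let $\chi:\R\to[0,1]$ be smooth and $1$-periodic, with $\chi(0)=1$ and $\int_0^1\chi\le\mu/L$. For an integer $n\ge1$, define $f$ by
\[
f(0)=f'(0)=0,\qquad f''(x)=\mu+(L-\mu)\chi(nx).
\]
This function is $\mu$-strongly convex, so it satisfies \eqref{PL} and \eqref{A}, and $f'$ is $L$-Lipschitz. Also, $0\le f'\le2\mu$ on $[0,1]$, and $f(1)\ge\mu/2$.

Start at $z=1$. By \eqref{E:energy}, the restarted trajectory moves to the left and does not cross $0$, and $\frac12v^2+f$ is nonincreasing along it. At each point of $\frac1n\mathbb Z$ we have $f''=L$. Since the speed is nondecreasing within a cycle, at such a point $0\le f'|v|-\delta v^2$, so $|v|\le2\mu/\delta$. Comparing with the last such point visited, we get $v^2\le(2\mu/\delta)^2+4\mu/n$ at all times.

For large $n$, this gives $|v|\le3\mu/\delta$, so $f$ decreases at a rate of at most $6\mu^2/\delta$. Hence
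\[
f(\bm x_1(t))\ge\tfrac12f(1)\qquad\hbox{for }0\le t\le\frac\delta{24\mu}.
\]
\end{example}

\begin{example}[A restart that comes too late]\label{EG:late}
Here the trajectory follows a helix, so that the gradient mostly bends it instead of accelerating it. Assume that $\epsilon=\alpha+\beta\le\epsilon_0$, where $\epsilon_0\le1$ is a small universal constant. The constants $c_j>0$, and those implied by $O(\cdot)$, are universal.

\medskip\noindent{\it Step 1: the trajectory.}
Fix a smooth map $W:\R\to\R^2$ with $W(u)=0$ for $u\le1$ and $W(u)=(\cos u,\sin u)$ for $u\ge2$. Fix also a smooth function $k>0$, equal to $1$ on $[0,1]$ and to $e^{-t}$ for large $t$. Let $X(t)\in\R^3$ start at the origin and run along the graph of $W$, in the direction of increasing $u$, with speed
\[
s(t)=\int_0^te^{-\alpha r}k(r)\,dr.
\]
Then $\dot s>0$, each derivative of $X$ is $O(1)$, and $s\ge\frac12$ for $t\ge1$. Moreover, $\|\ddot X\|$ is bounded below by a positive universal constant. Indeed, it is at least $\dot s$ during the time $O(1)$ needed to reach the helix, and at least $s^2/2$ afterwards.

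The function $A=\ddot X+\alpha\dot X$ equals $\ev$ on $[0,1]$. Extend it by $\ev$ to $t<0$, and put
\[
g(t)=-\int_0^\infty e^{-r}A(t-\beta r)\,dr,\qquad\Phi(t)=\int_0^t\inner g{\dot X}\,dr.
\]
Then $\ddot X+\alpha\dot X+\beta\dot g+g=0$. Also, $g$ and each of its derivatives are $O(1)$, and $g=-\ddot X+O(\epsilon)$. For $\epsilon_0$ small, it follows that
\begin{equation}\label{E:slow}
\|g(t)\|\ge c_1,\qquad\Phi(t)=-\tfrac12s(t)^2+O(\epsilon t)=O(1+\epsilon t).
\end{equation}

Regard $\Phi$ and $g=(g_1,g_\perp)\in\R\times\R^2$ as functions of $u=X_1(t)$. For $t\le1$ they equal $-u$ and $-\ev$, and we extend them to $u<0$ by these formulas. Their derivatives in $u$ are $O(1)$, because $\dot X_1$ is bounded below for $t\ge1$. Let $h\in\mathcal C_c^\infty(\R^2)$ equal $1$ near the range of $W$, and set
\[
\phi(u,w)=\Phi(u)+h(w)\inner{g_\perp(u)}{w-W(u)}.
\]
Since $\Phi'=g_1+\inner{g_\perp}{W'}$, we have $\phi(X)=\Phi$ and $\nabla\phi(X)=g$. So $X$ solves \eqref{WIN} for $\phi$, starting from rest. The derivatives of $\phi$ of orders one to three are $O(1)$.

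\medskip\noindent{\it Step 2: the objective function.}
We use a fourth variable to obtain \eqref{PL}. Fix $\vartheta\in\mathcal C_c^\infty((-1,1))$ with $|\vartheta|\le1$ and $\vartheta(r)=r$ for $|r|\le\frac12$. Fix $\sigma\in\mathcal C_c^\infty((-\frac12,\frac12))$ with $0\le\sigma\le1$, $|\sigma'|\le8$ and $\sigma=1$ on $[-\frac14,\frac14]$. For $0<\nu\le\frac1{32}$, let
\[
\widetilde\phi=\frac1{32\nu}\vartheta(32\nu\phi).
\]
Its derivatives of orders one to three are again $O(1)$. Let $\chi:\R^3\to[0,1]$ be a fixed smooth function of $\|\nabla\widetilde\phi\|^2$, equal to $0$ where $\|\nabla\widetilde\phi\|\le c_1/2$ and to $1$ where $\|\nabla\widetilde\phi\|\ge2c_1/3$. Choose a universal $\eta\in(0,1]$ with $\eta\|\nabla\chi\|\le c_1/4$. For $(p,y)\in\R^3\times\R$, define
\[
f(p,y)=\frac{(1-\nu y)^2}{2\nu}+\sigma(\nu y)\widetilde\phi(p)+\eta\,\chi(p)\,\vartheta(y/\eta).
\]
The Hessian of $f$ is bounded by a universal constant $L_0\ge1$.

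Where $|\nu y|\ge\frac12$, only the first term is present, and $\|\nabla f\|^2=2\nu f$. Where $|\nu y|<\frac12$, we have $0<f\le2/\nu$, and there are two cases. If $\chi(p)>0$ and $|y|\le1$, then $\|\nabla_pf\|\ge\frac{c_1}2-\frac{c_1}4$. Otherwise, the last term does not contribute to $\partial_yf$, and $|\partial_yf|\ge\frac12-\frac8{32}$. Therefore $f^*=0$, and \eqref{PL} holds with constant $c_2\nu$.

As long as $|\Phi(t)|<1/(64\nu)$, we have
\[
f(p,y)=\frac1{2\nu}+\frac\nu2y^2+\phi(p)\qquad\hbox{near }(X(t),0).
\]
During that time, $(X(t),0)$ solves \eqref{WIN} for $f$, and no restart occurs because $\dot s>0$. By \eqref{E:slow}, if $\nu\le c_3$, then
\[
f(\bm x_0(t))\ge\tfrac12f(0)\qquad\hbox{for }0\le t\le\frac{c_4}{\nu\epsilon}.
\]
\end{example}

\begin{proof}[Proof of Theorem \ref{T:rate}]
The statement is invariant under \eqref{E:scaling}, so we may assume that $L=L_0$. Recall that $1/K=(2L_0/\delta+20\delta)/\mu$.

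If $\delta\ge\epsilon_0$, then $1/K=O(\delta/\mu)$, and Example \ref{EG:early} gives the result.

If $\delta<\epsilon_0$, then $1/K=O(1/(\mu\delta))$ and $\alpha+\beta\le\delta<\epsilon_0$. Condition \eqref{A} holds with $\rho=L_0$, since $\beta L_0\le\delta\le\sqrt{L_0}$. We apply Example \ref{EG:late} with $\nu=\mu/c_2$, which is admissible for $C_1$ large because $\mu\le L_0/C_1$. The gap then stays above half its initial value at least until time $c_2c_4/(\mu\delta)$.
\end{proof}

\end{document}
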